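# A Short Proof that Module Sizes Double in the Optimal Nested Grid Code for a Random Walk

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Mosheiff, Agmon, Moriel and Burak found that, in a nested grid cell code optimized for a random walk, each module holds twice as many cells as the preceding one, and the ratio of successive spacings approaches √2. The result rests on a square-root law for the error of a single module, valid when that error is small compared with the spacing. Here we prove the law and the allocation together, for independent Poisson cells with dense uniform phases and sixfold symmetric tuning curves. One integration by parts bounds the error of every decoder from below. For smooth positive tuning curves, a Taylor expansion shows that an exponential kernel decoder meets this bound to leading order. The inequality log z ≤ z − 1 then gives the allocation. The posterior distribution is never computed or approximated. The last two steps also treat kernel decoding of motion at constant speed, where both ratios become 3/2.

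## INTRODUCTION

Grid cells respond periodically to an animal's position (Hafting et al., 2005), and their spacings fall into discrete modules (Stensola et al., 2012). Theories of nested codes for a static position account for a geometric sequence of spacings (Mathis et al., 2012; Wei et al., 2015). Mosheiff et al. (2017) observed that motion changes the cost of precision. For a random walk, the mean square error (MSE) of a module of $n$ cells falls only as $n^{-1/2}$. From this law they deduced that cells should be concentrated in the finest modules.

The difficulty lies in the error law. The usual route to such laws follows the posterior distribution through time. For Gaussian tuning curves on an unbounded domain the posterior is Gaussian, and its fluctuating variance can be studied through a master equation (Susemihl et al., 2013). In other settings a Gaussian form is adopted as an approximation (Harel et al., 2015; Mora and Nemenman, 2019). A grid module has a periodic posterior, so a proof along these lines must control both its departure from Gaussian form and the rare loss of the correct peak. Lower bounds can be obtained without that approximation, by applying the inequality of Van Trees (1968) to a whole trajectory (Bobrovsky and Zakai, 1974). They are usually evaluated through an information matrix and a Riccati equation, as in Roda-Salichs et al. (2026).

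Here we show that none of this apparatus is needed. A single displacement of the trajectory, decaying exponentially into the past, gives the sharp lower bound. A decoder that weights spikes by the same exponential gives the matching upper bound. Beyond calculus and basic probability, we use only Gaussian integration by parts and the formula for the cumulants of a Poisson sum.

The allocation, the leading-order error formulas and the decoder are those of Mosheiff et al. Decoding of a diffusing variable from spikes was also studied by Burak and Fiete (2012), and the near optimality of simple filters at low noise by Picard (1986). Our lower bound adapts the integration by parts proof of the van Trees inequality (Gill and Levit, 1995) to a periodic variable. Our upper bound follows the classical treatment of M-estimators (van der Vaart, 1998). What we contribute is a short and complete argument, with error terms. Mosheiff et al. give their derivations in a supplement that is absent from the preprint and that we have not seen, so we cannot compare with it step by step.

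## RESULTS

### Precision of a single module

Let $\Lambda$ be the triangular lattice of unit spacing. The tuning curve $f$ has $\Lambda$ as its exact set of periods and is invariant under rotation by 60°. Unless stated otherwise, $f$ is smooth and strictly positive. Periodic sums of isotropic Gaussian fields are examples. Integrals over phases are averages over a unit cell, and constants in $O(\cdot)$ depend only on $f$.

We measure time backwards. The position $t$ seconds ago is $X+B(t)$, where $B(0)=0$. The present position $X$ is uniform modulo $\lambda\Lambda$ and independent of $B$, where $\lambda$ is the grid spacing. For a *random walk*, $B$ is a planar Brownian motion with variance $2Dt$ in each coordinate.

Each spike is recorded by its age $t_k$ and the phase $\phi_k$ of the cell that emitted it. As in Mosheiff et al., the $n$ cells of a module fire independently and cover all phases uniformly. Precisely, given the trajectory, the pairs $(t_k,\phi_k)$ form a Poisson process of intensity

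$$n\,f\!\left(\frac{X+B(t)}{\lambda}-\phi\right)dt\,d\phi .$$

Rotational symmetry makes the Fisher information a scalar, and we write

$$\int\frac{\nabla f\,\nabla f^{\mathsf T}}{f}=\alpha I,\qquad J=\frac{\alpha n}{\lambda^2}. \tag{1}$$

A decoder is any measurable function $\hat x$ of the spikes. Its local MSE is $\Delta^2=\mathbb E\operatorname{dist}(\hat x-X,\lambda\Lambda)^2$. We denote the infimum of $\Delta$ over all decoders by $\Delta_{\rm opt}$. This is the error of the ideal observer.

**Theorem 1.** *For a random walk, put*

$$\Delta_*^2=2\sqrt{2D/J}. \tag{2}$$

*Every decoder satisfies*

$$\Delta\ge\Delta_*\left(1-16\Delta^2/\lambda^2\right), \tag{3}$$

*and $\Delta_{\rm opt}=\Delta_*\,(1+O(\Delta_*/\lambda))$. If $f$ is only Lipschitz and nonnegative, with $\alpha<\infty$, then Eq. (3) still holds, and $\Delta_{\rm opt}/\Delta_*\to1$ as $\Delta_*/\lambda\to0$.*

Thus, to leading order, a prescribed relative precision $\Delta/\lambda$ costs a number of cells proportional to $\lambda^{-2}$.

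### Allocation of cells to modules

Consider $m\ge2$ modules, with spacings $\lambda_i$, sizes $n_i$ and errors $\Delta_i$. The problem posed by Mosheiff et al. is to minimize $\Delta_m$, given $\lambda_1$, $N$ and $\beta$, subject to

$$\sum_{i=1}^m n_i=N,\qquad \Delta_i=\beta\lambda_{i+1}\quad(i<m). \tag{4}$$

The second condition models the requirement that each module resolve the period of the next. The sizes are positive real numbers, and the errors are given by their leading-order law. We allow any law of the form

$$\Delta_i=a\left(\lambda_i/\sqrt{n_i}\right)^q,\qquad a>0,\quad 0<q<1. \tag{5}$$

Equation (2) is the case $q=1/2$, $a=(8D/\alpha)^{1/4}$. Write $\psi(z)=z-1-\log z$, which is positive for all $z>0$ except $z=1$.

**Theorem 2.** *Under Eqs. (4) and (5), the unique optimal allocation is*

$$n_i^*=N\,\frac{q^{-i}}{\sum_{j=1}^m q^{-j}}. \tag{6}$$

*If $\Delta_m^{\min}$ is its error, then every allocation satisfies*

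$$\log\frac{\Delta_m}{\Delta_m^{\min}}=\frac12\sum_{i=1}^m q^{m+1-i}\,\psi\!\left(\frac{n_i}{n_i^*}\right). \tag{7}$$

*At the optimum, the ratios $\rho_i=\lambda_i/\lambda_{i+1}$ are*

$$\rho_i=\rho\left(\frac{\rho_1}{\rho}\right)^{q^{i-1}},\qquad \rho=q^{-q/(2-2q)},\qquad \rho_1=\frac\beta a\,\lambda_1^{1-q}(n_1^*)^{q/2}. \tag{8}$$

For a random walk, substitution gives

$$n_i^*=\frac{2^{i-1}N}{2^m-1},\qquad \frac{\lambda_i}{\lambda_{i+1}}=\sqrt2\;K^{2^{-(i+1)}},\qquad K=\frac{\alpha\beta^4\lambda_1^2N}{32D(2^m-1)}. \tag{9}$$

These are Eqs. (8) and (9) of the preprint of Mosheiff et al. Module sizes double, and the logarithmic distance of the spacing ratio from $\sqrt2$ halves at each step. Neither property depends on $N$, $\beta$, $f$ or the prefactor $a$. The ordering of the spacings was not imposed. They decrease exactly when $\rho_1>1$, that is, when $K>1/4$.

Although the law (2) is asymptotic, the nesting condition keeps every module within its range of validity.

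**Corollary.** *For a random walk, let Eq. (4) hold with the exact ideal observer errors $\Delta_i$. Suppose that $\beta\le1/8$ and $\lambda_1\ge\dots\ge\lambda_m\ge\Delta_m/\beta$. Then Eq. (7), with $q=1/2$ and the same $n_i^*$ and $\Delta_m^{\min}$, holds up to an additive term $O(\beta)$, uniformly in $m$ and $N$.*

### Readout with an exponential kernel

The upper bound in Theorem 1 comes from the decoder of Mosheiff et al., applied to one module:

$$\hat x\in\operatorname*{argmax}_x\ \sum_k e^{-t_k/\tau}\log f(x/\lambda-\phi_k). \tag{10}$$

We analyze it for a random walk and for *motion at constant speed*. In the latter, $B(t)=-Vt$, where $V$ has length $v$ and a random direction. Define

$$w(t)=\frac{e^{-t/\tau}}{\tau},\qquad \bar B=\int_0^\infty w(t)B(t)\,dt,\qquad \varepsilon^2=\frac1{J\tau}+\mathbb E|\bar B|^2. \tag{11}$$

The first term of $\varepsilon^2$ accounts for spiking noise, and the second for the lag behind the animal.

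**Theorem 3.** *For smooth positive $f$, either kind of motion and any $\tau>0$, the decoder (10) has error $\Delta=\varepsilon+O(\varepsilon^2/\lambda)$.*

For a random walk, $\bar B=\int_0^\infty e^{-t/\tau}dB(t)$, so $\varepsilon^2=1/(J\tau)+2D\tau$. The minimum is

$$\varepsilon=\Delta_*\qquad\text{at}\qquad \tau=\frac1{\sqrt{2DJ}}=\frac{\Delta_*^2}{4D}. \tag{12}$$

By Eq. (3), no decoder does better to leading order. In the optimal code $\tau_i=\beta^2\lambda_{i+1}^2/4D$, so the ratio of successive integration times approaches 2.

### Allocation for motion at constant speed

Here $\varepsilon^2=1/(J\tau)+v^2\tau^2$. Its minimum is $3(v/2J)^{2/3}$, attained at $\tau=(2Jv^2)^{-1/3}$. The leading-order error of the kernel decoder therefore obeys Eq. (5) with $q=2/3$ and $a=\sqrt3\,(v/2\alpha)^{1/3}$. Theorem 2 gives $n_i^*\propto(3/2)^i$ and

$$\frac{\lambda_i}{\lambda_{i+1}}=\frac32\left[\frac{\alpha\beta^3\lambda_1N\,(2/3)^{m+3}}{3^{3/2}\,v\,\bigl(1-(2/3)^m\bigr)}\right]^{\frac12(2/3)^i}.$$

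This recovers Eqs. (14)–(17) of the preprint.

## DISCUSSION

The proof explains why a decoder that ignores motion can match the ideal observer of a random walk. Displacing the past trajectory by a profile $h(t)$, with $h(0)=1$, can be detected from the prior and from the spikes. The total Fisher information about the displacement is $\int_0^\infty(h'^2/2D+Jh^2)\,dt$. This is smallest for $h=e^{-t/\tau}$, with $\tau$ as in Eq. (12). The displacement that is hardest to detect thus has the same shape as the best readout kernel.

As in the original theory, Eq. (4) is a model for the avoidance of ambiguity, and we have not derived it from the error of a joint decoder of all modules. For motion at constant speed, the results concern the kernel decoder only. Equation (7) adds a way to assess data: within the model, it gives the exact loss of resolution caused by any measured departure from doubling.

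## PROCEDURES

We use two standard facts.

* *Gaussian integration by parts.* If $(\xi,Y_1,\dots,Y_r)$ is a centered Gaussian vector and $F$ is $C^1$ with bounded gradient, then $\mathbb E[\xi F(Y)]=\sum_k\operatorname{Cov}(\xi,Y_k)\,\mathbb E[\partial_kF(Y)]$.
* *Campbell's formula* (Kingman, 1993). For a Poisson process of intensity $\mu$ and a bounded $\mu$-integrable function $u$, the sum of $u$ over the points has $j$th cumulant $\int u^j\,d\mu$.

We write $\ell=\log f$ and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. When treating a single module, we take $\lambda$ as the unit of length and represent a point of $\mathbb R^2/\Lambda$ by a shortest vector.

### Optimal allocation (Theorem 2)

Put $\lambda_{m+1}=\Delta_m/\beta$. Equations (4) and (5) give

$$\log\lambda_{i+1}=\log(a/\beta)+q\log\lambda_i-\tfrac q2\log n_i. \tag{13}$$

Iterating, we obtain

$$\log\Delta_m=\text{const}-\tfrac12\sum_i q^{m+1-i}\log n_i.$$

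Let $z_i=n_i/n_i^*$. The weights $q^{m+1-i}$ are proportional to $n_i^*$, and both allocations sum to $N$. Hence $\sum_iq^{m+1-i}(z_i-1)=0$, and we may replace $-\log z_i$ by $\psi(z_i)$ in the weighted sum. This proves Eq. (7), and with it the optimality and uniqueness of Eq. (6).

At the optimum $n_{i+1}/n_i=1/q$, so subtracting consecutive instances of Eq. (13) gives $\rho_{i+1}=(\rho_i/\sqrt q)^q$. The fixed point of this map is $\rho$, and therefore $\rho_{i+1}/\rho=(\rho_i/\rho)^q$. With $\rho_1=\beta\lambda_1/\Delta_1$, this proves Eq. (8). ∎

### Lower bound for every decoder (Eq. (3))

Take $\tau=1/\sqrt{2DJ}$ and $h(t)=e^{-t/\tau}$. Any decoder is a limit in probability of decoders that use a bounded time window. Since errors are bounded, it suffices to treat decoders of that kind.

The total firing rate $n\int f$ does not depend on position. The ages $t_1,\dots,t_r$ of the spikes in the window are thus independent of the trajectory, and we condition on them. Put

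$$t_0=0,\qquad x_k=X+B(t_k),\qquad \xi=\frac1{2D}\int_0^\infty h'(t)\,dB(t).$$

In each coordinate, the covariance of $\xi$ and $B(t)$ is $h(t)-1$. Let $F(x_0,\dots,x_r)$ be $C^1$ and periodic in each argument. Gaussian integration by parts gives $\mathbb E[\xi F]=\sum_{k\ge0}(h(t_k)-1)\,\mathbb E\nabla_kF$. Uniformity of $X$ gives $\sum_{k\ge0}\mathbb E\nabla_kF=0$. Adding the two, we obtain

$$\mathbb E[\xi F]=\sum_{k\ge0}h(t_k)\,\mathbb E\nabla_kF. \tag{14}$$

We cannot take $F$ to be the mean error itself, because the error jumps at the boundary of the unit cell. We use instead

$$g(y)=y\,u^2,\qquad u=\max(1-4|y|^2,0).$$

This field vanishes for $|y|\ge1/2$, so it is $C^1$ on $\mathbb R^2/\Lambda$. It satisfies

$$|g(y)|\le|y|,\qquad \operatorname{div}g=2u^2-16|y|^2u\ge2-32|y|^2. \tag{15}$$

Given the trajectory, the phases $\phi_k$ are independent, with densities $p(x_k-\phi_k)$, where $p=f/\int f$. Apply the $j$th component of Eq. (14) to

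$$F_j=\int g_j\bigl(x_0-\hat x(\phi_1,\dots,\phi_r)\bigr)\prod_{k=1}^rp(x_k-\phi_k)\,d\phi_k.$$

Sum over $j=1,2$, use $\nabla p=p\nabla\ell$, and average over the spike ages. With $y=X-\hat x$, the result is

$$\mathbb E\operatorname{div}g(y)=\mathbb E[g(y)\cdot S],\qquad S=\xi-\sum_{k\ge1}h(t_k)\nabla\ell(x_k-\phi_k). \tag{16}$$

Given the trajectory, the last sum has mean zero, because $\int\nabla f=0$. By Campbell's formula, its mean square is at most $2J\int_0^\infty h^2=J\tau$. Also $\mathbb E|\xi|^2=D^{-1}\int_0^\infty h'^2=1/(2D\tau)$. Therefore

$$\mathbb E|S|^2\le J\tau+\frac1{2D\tau}=\frac4{\Delta_*^2}.$$

Equations (15) and (16) and the Cauchy–Schwarz inequality now give $2-32\Delta^2\le2\Delta/\Delta_*$, which is Eq. (3). ∎

### Error of the kernel decoder (Theorem 3)

Since $\Delta\le1$, we may assume $\varepsilon\le1$. The error $\hat y=\hat x-X$ maximizes $L$, which we compare with a deterministic function $M$:

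$$L(y)=\frac1n\sum_kw(t_k)\,\ell(X+y-\phi_k),\qquad M(y)=\int f(\theta)\,\ell(\theta+y)\,d\theta.$$

Both are smooth, the first because $\sum_kw(t_k)<\infty$ almost surely. By Campbell's formula, the mean of $L(y)$ given the trajectory is $\int w(t)M(y-B(t))\,dt$.

We measure the size of the motion by $b=(\int w|B|^4dt)^{1/4}$. Jensen's inequality gives $\int w|B|\le b$ and $\int w|B|^2\le b^2$. We have $\mathbb Eb^4=16(2D\tau)^2$ for a random walk and $b^4=24(v\tau)^4$ at constant speed. In both cases $\|b\|_4=O(\varepsilon)$.

*Step 1: $L$ is close to $M$.* Let $U=L-M$, and fix $y$ and a partial derivative $\partial$ of order at most four. Given the trajectory, $\partial U(y)$ has mean $O(b)$, since $\partial M$ is Lipschitz. Its $j$th cumulant, for $j=2,4$, is

$$\kappa_j=O\bigl((n\tau)^{1-j}\bigr)=O(\varepsilon^{2j-2}).$$

The fourth central moment is $3\kappa_2^2+\kappa_4$, so $\|\partial U(y)\|_4=O(\varepsilon)$, uniformly in $y$.

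In lattice coordinates, the fundamental theorem of calculus, applied in each variable, bounds any smooth periodic function $G$ by

$$\sup|G|\le\int\bigl(|G|+|\partial_1G|+|\partial_2G|+|\partial_1\partial_2G|\bigr).$$

Let $Z=\sup|\nabla U|+\sup|\nabla^2U|$. Applying this bound to the first and second derivatives of $U$, and then Minkowski's inequality, gives $\|Z\|_4=O(\varepsilon)$.

*Step 2: the error is nearly linear in the spikes.* Integration by parts gives $\nabla M(0)=0$ and $\nabla^2M(0)=-\alpha I$. Hence $\nabla M(y)=-\alpha y+O(|y|^2)$ throughout the plane. Moreover,

$$M(0)-M(y)=\int f(\theta)\,\psi\!\left(\frac{f(\theta+y)}{f(\theta)}\right)d\theta$$

is positive unless $y$ is a period of $f$. By compactness, $M(0)-M(y)\ge c|y|^2$ on $\mathbb R^2/\Lambda$ for some $c>0$. Since $L(\hat y)\ge L(0)$,

$$c|\hat y|^2\le M(0)-M(\hat y)\le U(\hat y)-U(0)\le Z|\hat y|.$$

Thus $|\hat y|\le Z/c$ in every realization, and large errors need no separate treatment. Expanding $0=\nabla M(\hat y)+\nabla U(\hat y)$, and using $\nabla U(0)=\nabla L(0)$, we find

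$$\alpha\hat y=\nabla L(0)+O(Z^2). \tag{17}$$

*Step 3: the size of the linear term.* Given the trajectory, $\nabla L(0)$ has mean

$$\int w(t)\nabla M(-B(t))\,dt=\alpha\bar B+O(b^2).$$

The variances of its two components add up to

$$\frac1n\int w(t)^2\int f(\theta)\,|\nabla\ell(\theta-B(t))|^2\,d\theta\,dt=\frac1n\int w^2\bigl(2\alpha+O(|B|)\bigr)dt=\frac{\alpha^2}{J\tau}+O(\varepsilon^2b).$$

Averaging over the trajectory gives $\mathbb E|\nabla L(0)|^2=\alpha^2\varepsilon^2+O(\varepsilon^3)$. By Step 1, the remainder in Eq. (17) has $L^2$ norm $O(\varepsilon^2)$. Hence $\Delta=\|\hat y\|_2=\varepsilon+O(\varepsilon^2)$. ∎

### Ideal observer (Theorem 1 and the Corollary)

Theorem 3 and Eq. (12) give $\Delta_{\rm opt}\le\Delta_*+O(\Delta_*^2)$. Equation (3) shows that either $\Delta_{\rm opt}\ge\Delta_*$ or $\Delta_{\rm opt}\ge\Delta_*(1-16\Delta_*^2)$. This proves Theorem 1 for smooth positive $f$.

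Now let $f$ be Lipschitz and nonnegative, with $\alpha<\infty$, and set $\nabla\ell=0$ where $f=0$. The functions $F_j$ are still $C^1$, being convolutions in $x_1,\dots,x_r$, and $\nabla p=p\nabla\ell$ almost everywhere. The proof of Eq. (3) is therefore unchanged.

For the upper bound, add independent isotropic Gaussian noise of variance $s$ to the phase of each spike. This cannot help the ideal observer. It replaces $f$ by its Gaussian smoothing $f_s$, which is smooth and positive and has the same symmetry. It also has the same periods, because each Fourier coefficient is multiplied by a nonzero number. If $\alpha_s$ is the constant (1) for $f_s$, the smooth case gives

$$\limsup_{\Delta_*\to0}\Delta_{\rm opt}/\Delta_*\le(\alpha/\alpha_s)^{1/4}.$$

As $s\to0$, we have $f_s\to f$ and $\nabla f_s\to\nabla f$ almost everywhere. Fatou's lemma gives $\liminf\alpha_s\ge\alpha$, which completes the proof of Theorem 1. ∎

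Under the hypotheses of the Corollary, every module has $\Delta_i\le\beta\lambda_i$. Equation (3) then gives $\Delta_{*,i}\le\Delta_i/(1-16\beta^2)\le\frac43\beta\lambda_i$. Together with the upper bound in Theorem 1, this shows that $\log(\Delta_i/\Delta_{*,i})=O(\beta)$. Each instance of Eq. (13) thus acquires an error $O(\beta)$. These errors enter $\log\Delta_m$ with weights $2^{-(m-i)}$, whose sum is less than 2. ∎

## REFERENCES

Bobrovsky, B.Z., Zakai, M., 1974. A lower bound on the estimation error for certain diffusion processes. Technical Report UCB/ERL M490, University of California, Berkeley.

Burak, Y., Fiete, I.R., 2012. Fundamental limits on persistent activity in networks of noisy neurons. Proc Natl Acad Sci USA 109, 17645–17650.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Hafting, T., Fyhn, M., Molden, S., Moser, M.-B., Moser, E.I., 2005. Microstructure of a spatial map in the entorhinal cortex. Nature 436, 801–806.

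Harel, Y., Meir, R., Opper, M., 2015. An analytically tractable Bayesian approximation to optimal point process filtering. arXiv:1507.07813.

Kingman, J.F.C., 1993. Poisson Processes. Oxford University Press.

Mathis, A., Herz, A.V.M., Stemmler, M.B., 2012. Optimal population codes for space: grid cells outperform place cells. Neural Comput 24, 2280–2317.

Mora, T., Nemenman, I., 2019. Physical limit to concentration sensing in a changing environment. arXiv:1908.04057.

Mosheiff, N., Agmon, H., Moriel, A., Burak, Y., 2017. An efficient coding theory for a dynamic trajectory predicts non-uniform allocation of entorhinal grid cells to modules. PLoS Comput Biol 13, e1005597. Preprint: arXiv:1601.02948.

Picard, J., 1986. Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. SIAM J Appl Math 46, 1098–1125.

Roda-Salichs, E., Kołodyński, J., Calsamiglia, J., 2026. Ultimate limits for tracking stochastic signals with noisy quantum probes. arXiv:2612.37266.

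Stensola, H., Stensola, T., Solstad, T., Frøland, K., Moser, M.-B., Moser, E.I., 2012. The entorhinal grid map is discretized. Nature 492, 72–78.

Susemihl, A., Meir, R., Opper, M., 2013. Dynamic state estimation based on Poisson spike trains: towards a theory of optimal encoding. J Stat Mech, P03009. arXiv:1209.5559.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

Van Trees, H.L., 1968. Detection, Estimation, and Modulation Theory, Part I. Wiley.

Wei, X.-X., Prentice, J., Balasubramanian, V., 2015. A principle of economy predicts the functional architecture of grid cells. eLife 4, e08362.
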